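\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,booktabs}
\usepackage{float}
\usepackage{natbib}
\usepackage{xcolor}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue!50!black,citecolor=blue!50!black,urlcolor=blue!50!black}

\numberwithin{equation}{section}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cS}{\mathcal{S}}

\setlist[enumerate]{itemsep=0.25em,topsep=0.25em}

\title{Which Combined Ratings Can Be Played? A Characterization}
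\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
A rating that combines several formats, such as classical, rapid, and blitz chess, is playable if it identifies the favorite in some match held across those formats. This paper determines when such a rating exists. Games are independent and decisive, with win probabilities given by an analytic curve of the rating difference. A match has boundedly many games, is fair, and lets every format count; it may be adaptive or random. If the match never produces a cycle of favorites, it ranks players by a weighted sum of their ratings. For three or more formats, we find all curves and weights for which such a match exists. The logistic Elo curve admits exactly the weights with rational ratios, and the normal curve admits none. Under every curve, a match with neither draws nor lotteries has cycles among arbitrarily close players. We then optimize under the Elo curve. For any positive integer weights and any fixed order of play, one deterministic stopping rule gives exact Elo odds in the weighted sum. Among all matches with those odds and that order of play, it minimizes the probability of a drawn match at every deadline and for every pair of players with equal weighted sums.
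\end{abstract}

\section{Introduction}\label{sec:introduction}

A championship that mixes classical, rapid, and blitz chess needs a combined rating list and a set of match rules. Within one format, ratings and rules support each other: the higher-rated player is the favorite, and the rating difference gives the odds. This suggests a question about several formats. When can a combined rating and a match be chosen so that the rating predicts the match?

\citet{Seven2026} asks when several Elo ratings can be condensed into one number that is still an Elo rating. He answers with axioms on the aggregation formula, and these select an average of Elo strengths. He also shows that a game in a randomly drawn format can favor $X$ over $Y$, $Y$ over $Z$, and $Z$ over $X$, so that no rating describes it. This leaves open whether the cycle is a defect of one competition or of multi-format competitions in general.

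This paper considers all matches of bounded length. A match may choose formats in response to earlier results, stop early, use lotteries, and end in a draw. Each game is decisive, and a player who leads by $x$ rating points in its format wins it with probability $F(x)$, where $F$ is an analytic \emph{rating curve}. We place three conditions on the match. It is \emph{fair}: exchanging the players reverses the advantage. \emph{Every format counts}: a lead in all formats is never a handicap, and a lead in any one format can offset small deficits in the others. And it has \emph{no cycles} of three favorites.

These conditions force the match to rank players by a weighted sum $\sum_i a_iR_i$ of their ratings. The main result, Theorem~\ref{thm:main}, says exactly when they can be met with three or more formats. One of the two functions
\[
p\longmapsto F^{-1}(p),
\qquad
p\longmapsto \exp\bigl(cF^{-1}(p)\bigr)\quad\text{for some }c>0,
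\]
must be the unique real root $y$ of a polynomial equation $H(y,p)=0$, apart from finitely many $p$. In the first case all positive weights can be played. In the second case, which contains the logistic Elo curve, the playable weights are those with rational ratios. The normal curve of \citet{Thurstone1927}, on which \citet{Elo1978} originally based his system, is in neither case. Under that curve, every bounded fair match in which three or more formats all count has cycles among arbitrarily close players.

Even under the Elo curve, the absence of cycles has a price: the match must sometimes be drawn or decided by lot (Proposition~\ref{prop:arrow}). The second result, Theorem~\ref{thm:optimal}, computes the least probability of a draw when decisive results must have exact Elo odds, the order of formats is fixed, and the players have equal weighted sums. It is given by alternating sums of binomial probabilities. One deterministic rule attains it for all such players and all deadlines at once. With one format, the rule is to play until someone leads by a set margin. With several formats, its existence rests on the zeros of certain polynomials being real.

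Three lines of earlier work are relevant. In social choice, orderings that are invariant under separate shifts of the coordinates are known to be weighted sums \citep{BlackwellGirshick1954,Roberts1980}. Lemma~\ref{lem:linear} is a local version of that argument, and Proposition~\ref{prop:arrow} is in the spirit of \citet{Arrow1951}. The new issue here is whether finitely many games can produce the ordering. Studies of intransitivity in Elo ratings, such as \citet{Balduzzi2018} and \citet{Hamilton2024}, take the game as given.

In statistics, a match is a test on several binomial populations, a view developed for tennis by \citet{Miles1984} and \citet{Pollard2010}. The tests of \citet{Girshick1946} and \citet{Wald1947} have error probabilities that depend only on an odds ratio, for two populations sampled in pairs. Theorem~\ref{thm:optimal} covers any number of populations, any positive integer weights, and any fixed sampling order. \citet{Linnik1968} used analytic continuation to study the existence of tests that are free of nuisance parameters.

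In simulation, a match is a Bernoulli factory, which turns tosses of unknown coins into a toss of a new coin \citep{KeaneOBrien1994,PaesLemeSchneider2022}. Our stopping rule borrows the idea of pairing histories from \citet{vonNeumann1951} and \citet{HoeffdingSimons1970}, who pair equally likely histories to obtain a fair coin.

Section~\ref{sec:model} gives the model and the axioms. Section~\ref{sec:characterization} characterizes the playable curves and weights, and Section~\ref{sec:optimal} constructs the optimal Elo match. Section~\ref{sec:comparisons} relates the results to strength averaging and to adaptive schedules. Section~\ref{sec:application} works through the three chess formats. Appendix~\ref{app:role} shows what happens when hypotheses are dropped.

\section{The setup}\label{sec:model}

There are $n\ge2$ formats. Players $A$ and $B$ have rating profiles $R,S\in\R^n$, and $d=R-S$. Games are independent. Player $A$ wins a game in format $i$ with probability
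\[
p_i=F(d_i)
\]
and loses it otherwise. The \emph{rating curve} $F$ is a real-analytic bijection from $\R$ to $(0,1)$ with $F'>0$ and $F(-x)=1-F(x)$. The \emph{Elo curve} is
\[
F(x)=\frac{1}{1+10^{-x/400}}.
\]
We apply $F$ and $F^{-1}$ to vectors coordinate by coordinate, and $\ee_i$ is the $i$th unit vector.

A \emph{match} is a rule that, given the results so far, either calls for a game in some format or stops and declares a win for $A$, a win for $B$, or a draw. It may use lotteries, and it is \emph{deterministic} if it uses none. It does not consult the ratings, and the number of games is bounded by a constant.

The probability of each result is a polynomial in $p=(p_1,\ldots,p_n)$. Define the \emph{advantage} of $A$ by
\[
f(p)=\Pr(A\text{ wins})-\Pr(B\text{ wins}),
\qquad
\Delta(d)=f(F(d)).
\]
The profile $R$ is \emph{favored} over $S$ if $\Delta(R-S)>0$. A \emph{cycle} consists of three profiles with the first favored over the second, the second over the third, and the third over the first. Equivalently, it consists of three vectors that sum to zero and at each of which $\Delta$ is positive.

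\subsection{Axioms}\label{sec:axioms}

\begin{assumption}[Fairness]\label{ass:fair}
$\Delta(-d)=-\Delta(d)$ for every $d$.
\end{assumption}

\begin{assumption}[Every format counts]\label{ass:counts}
If all coordinates of $d$ are positive, then $\Delta(d)\ge0$. For each $i$, there are arbitrarily small $d$ such that $\Delta(d)>0$ and $d_j<0$ for all $j\ne i$.
\end{assumption}

By continuity, Assumption~\ref{ass:counts} holds if a player who is rated at least as high in every format, and higher in some format, is always favored.

\begin{assumption}[No cycles]\label{ass:cycles}
The match has no cycle.
\end{assumption}

This last condition is necessary if any scalar rating, on any scale, is to identify the favorite.

\subsection{Immediate consequences of excluding cycles}\label{sec:consequences}

We say that a match has \emph{local cycles} if, for every $\varepsilon>0$, it has a cycle whose profiles are at distance less than $\varepsilon$ from each other.

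\begin{lemma}[Weighted sums]\label{lem:linear}
Suppose Assumptions~\ref{ass:fair} and~\ref{ass:counts} hold. Let $0<\varepsilon\le\infty$, and suppose there is no cycle whose profiles are at distance less than $\varepsilon$ from each other. Then there is $a\in(0,\infty)^n$, unique up to scale, such that
\begin{equation}\label{eq:sign}
\Delta(d)>0\ \Longrightarrow\ a\cdot d>0
\qquad\text{whenever }\|d\|<\varepsilon.
\end{equation}
Moreover, $\Delta$ vanishes on the whole hyperplane $V=\{d\in\R^n:a\cdot d=0\}$.
\end{lemma}

\begin{proof}
The function $\Delta$ is analytic and not identically zero, so its zero set is nowhere dense. Let $U=\{d:\|d\|<\varepsilon,\ \Delta(d)>0\}$. Take $u,v\in U$ such that $\Delta$ is nonzero at $u/2$, $v/2$, and $(u+v)/2$. Such pairs are dense in $U\times U$. We have $u/2\in U$, since otherwise $u,-u/2,-u/2$ would give a cycle. Likewise $v/2\in U$. Then $(u+v)/2\in U$, since otherwise $u/2,v/2,-(u+v)/2$ would give a cycle. The closure of $U$ is therefore convex.

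The origin is not interior to this closure. If it were, the odd function $\Delta$ would be nonnegative, hence zero, near the origin. So some $a\ne0$ satisfies $a\cdot d\ge0$ on $U$, and the inequality is strict because $U$ is open. This is \eqref{eq:sign}. By fairness, $\Delta$ has the sign of $a\cdot d$ wherever it is nonzero in the ball, which determines $a$ up to scale. It also follows that $\Delta=0$ on $V$ near the origin, and hence on all of $V$ by analyticity.

By the first part of Assumption~\ref{ass:counts}, $U$ contains a dense set of the small positive vectors, so $a\ge0$. The second part then gives $a_i>0$ for every $i$.
\end{proof}

For a match that satisfies Assumptions~\ref{ass:fair}--\ref{ass:cycles}, we take $\varepsilon=\infty$ and call $a$ the \emph{weights} of the match. A vector $a\in(0,\infty)^n$ is \emph{playable} under $F$ if it arises in this way.

A \emph{split sweep} is a point $v\in\{0,1\}^n$ other than $0$ and $\one$. The number $f(v)$ is the advantage when $A$ wins every game in some formats and $B$ wins every game in the rest. A \emph{points match} has a fixed positive number of games in each format and a positive point value for the games of each format. The player with more points wins, and equal totals may be handled in any way.

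\begin{proposition}[Draws or lotteries are unavoidable]\label{prop:arrow}
Fix any rating curve and a match satisfying Assumptions~\ref{ass:fair} and~\ref{ass:counts}. Unless the match has local cycles, $f(v)=0$ at every split sweep $v$. In particular, it has local cycles in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item it is deterministic and never ends in a draw;
\item $n\ge3$ and it is a points match;
\item $n\ge3$ and it consists of one game in a randomly drawn format.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose the match does not have local cycles, and take $a$ from Lemma~\ref{lem:linear}. Given a split sweep $v$, choose $d\in V$ with $d_i>0$ where $v_i=1$ and $d_i<0$ where $v_i=0$. Then $f(v)=\lim_{t\to\infty}\Delta(td)=0$.

In case (i), $f(v)=\pm1$. In cases (ii) and (iii), $f(\ee_i)=0$ requires format $i$ to carry half of all the points, or half of the probability. This cannot hold for three formats.
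\end{proof}

\section{Characterization}\label{sec:characterization}

A rating curve has \emph{algebraic type} if there is a real polynomial $H(y,p)$ such that, for all but finitely many $p\in(0,1)$,
\[
\{y\in\R:H(y,p)=0\}=\{F^{-1}(p)\}.
\]
It has \emph{exponential type} if the same holds with $\exp(cF^{-1}(p))$ in place of $F^{-1}(p)$, for some $c>0$. The Elo curve has exponential type, with $H=(1-p)y-p$. The curve defined by $F^{-1}(p)=1/(1-p)-1/p$ has algebraic type.

\begin{theorem}[Playable ratings]\label{thm:main}
Let $n\ge3$, let $F$ be a rating curve, and let $a\in(0,\infty)^n$. Then $a$ is playable under $F$ if and only if
\begin{enumerate}[label=(\roman*)]
\item $F$ has algebraic type, or
\item $F$ has exponential type and all ratios $a_i/a_j$ are rational.
\end{enumerate}
\end{theorem}

The proof uses the following theorem of Weierstrass; see \citet{Phragmen1885} and, for a modern treatment, \citet{Baro2019}.

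\begin{quote}
Let $\varphi$ be nonconstant and holomorphic near $0$. If $\varphi(u)$, $\varphi(v)$, and $\varphi(u+v)$ satisfy a nonzero polynomial relation, then $\varphi$ is algebraic over $\CC(\chi)$, where $\chi(x)$ is $x$, or $e^{cx}$ with $c\in\CC\setminus\{0\}$, or a Weierstrass elliptic function.
\end{quote}

\begin{proof}
Steps 1--5 prove necessity, so fix a match with weights $a$. By Lemma~\ref{lem:linear}, the nonzero polynomial $f$ vanishes on
\[
\cS=F(V)=\{p\in(0,1)^n:a\cdot F^{-1}(p)=0\}.
\]
Steps 1 and 2 deduce from this alone that $F$ satisfies a polynomial equation. Steps 3--5 show that a second real root of the equation would make $f$ change sign in the wrong place.

\medskip
\noindent\text{Step 1: an addition theorem.}
If $n>3$, fix $d_4,\ldots,d_n$ so that $f$ remains nonzero as a polynomial in its first three variables. Put $b=-\sum_{i>3}a_id_i$ and
\[
\varphi_1(x)=F(x/a_1),\qquad
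\varphi_2(x)=F(x/a_2),\qquad
\varphi_3(x)=F((b-x)/a_3).
\]
Analytic functions on $\R^2$ form an integral domain, so there is an irreducible complex polynomial $Q$ with
\[
Q\bigl(\varphi_1(u),\varphi_2(v),\varphi_3(u+v)\bigr)=0
\qquad\text{for all }u,v.
\]
Any two of the three arguments range over an open subset of $\R^2$, so $Q$ involves all three variables. Being irreducible, it stays nonzero when one variable is set to a constant. Setting $v=0$, and then $u=0$, shows that the nonconstant functions $\varphi_1,\varphi_2,\varphi_3$ are algebraic over one another.

Now $\varphi_1(u+v)$ is algebraic over $\CC(\varphi_3(u+v))$, hence over $\CC(\varphi_1(u),\varphi_2(v))$, hence over $\CC(\varphi_1(u),\varphi_1(v))$. Thus $F$ satisfies the hypothesis of Weierstrass's theorem. Since the formats can be relabeled, we have also shown that
\begin{equation}\label{eq:dilations}
F(x/a_i)\text{ and }F(x/a_j)\text{ are algebraically dependent for all }i,j.
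\end{equation}

\medskip
\noindent\text{Step 2: the two possible scales.}
By Weierstrass's theorem, there is an irreducible complex polynomial $H$, involving both variables, such that
\begin{equation}\label{eq:H}
H(\chi(x),F(x))=0.
\end{equation}
By analyticity this holds at every real $x$ that is not a pole of $\chi$.

Suppose $\chi$ is elliptic, or $\chi(x)=e^{cx}$ with $c$ imaginary. Translations of a torus or a circle are recurrent, so for each such $x$ there are real $x_k\to+\infty$ with $\chi(x_k)\to\chi(x)$. Since $F(x_k)\to1$, we get $H(\chi(x),1)=0$ for all $x$. Then $p-1$ divides $H$, which is impossible.

Distinct exponential functions are linearly independent. Hence, for nonzero $c$ and $c'$, the functions $e^{cx}$ and $e^{c'x}$ are algebraically dependent only if $c'/c$ is rational. If $\chi(x)=e^{cx}$, conjugating \eqref{eq:H} shows that $e^{cx}$ and $e^{\bar cx}$ are dependent, so $\bar c=\pm c$. Therefore $c$ is real, and we may take $c>0$. By \eqref{eq:dilations}, the ratios $a_i/a_j$ are then rational. The only other case is $\chi(x)=x$.

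\medskip
\noindent\text{Step 3: where the advantage can change sign.}
Analytic functions on $V$ form an integral domain, so some irreducible real factor $G$ of $f$ vanishes on $\cS$. We claim:
\begin{equation}\label{eq:only-sheet}
\text{every analytic hypersurface in $(0,1)^n$ on which $G$ vanishes lies in $\cS$.}
\end{equation}
Write $f=G^\nu f_1$, where $G$ does not divide $f_1$. The common zeros of two coprime polynomials have dimension at most $n-2$. So on any hypersurface where $G$ vanishes, the points with $\nabla G\ne0$ and $f_1\ne0$ are dense.

Wherever $f$ is nonzero, it has the sign of $a\cdot F^{-1}(p)$. Thus $f$ takes both signs in every neighborhood of a point of $(0,1)^n$ exactly when that point lies in $\cS$. Applying this at a point of $\cS$ with $f_1\ne0$ shows that $\nu$ is odd. Then $f$ takes both signs near every zero of $G$ with $\nabla G\ne0$ and $f_1\ne0$, so every such zero in the cube lies in $\cS$. Since $\cS$ is closed in the cube, \eqref{eq:only-sheet} follows.

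\medskip
\noindent\text{Step 4: continuation to the other branches.}
A \emph{branch} is a holomorphic germ $\phi$, at some point of $\CC$, such that $H(\chi(x),\phi(x))=0$. Regard $H$ as a polynomial in $p$, and let $Y\subset\CC$ be the finite set consisting of $0$ and the zeros of its leading coefficient and discriminant. Outside the closed discrete set $\Omega=\chi^{-1}(Y)$, the branches form a finite covering space. We can arrange two properties:
\begin{enumerate}[label=(\alph*)]
\item every branch over $\CC\setminus\Omega$ is an analytic continuation of $F$;
\item if a germ of $F(\cdot-\omega)$ at a point of $\R+\omega$ is a branch, then $\chi(x+\omega)=\chi(x)$ for all $x$.
\end{enumerate}

If $\chi(x)=x$, then (a) follows from the irreducibility of $H$. In (b), $H(y+\omega,p)$ and $H(y,p)$ have infinitely many common zeros and are therefore proportional. A nonempty finite set of roots cannot be invariant under a nonzero translation, so $\omega=0$.

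If $\chi(x)=e^{cx}$, we adjust $c$ twice. By Puiseux's theorem, for large $x$ the function $F$ is a convergent power series in $e^{-cx/k}$ for some integer $k\ge1$. Replace $c$ by $c/k$, and $H$ by the corresponding irreducible polynomial. Now $F$ extends to a right half-plane with period $2\pi\ii/c$, so its translates by multiples of $2\pi\ii/c$ are continuations of $F$. By irreducibility, every branch is a continuation of one of these translates. This gives (a).

Next let $\ell$ be the greatest common divisor of the exponents of $y$ in $H$. Under the hypothesis of (b), $H(e^{c\omega}y,p)$ is proportional to $H(y,p)$. The two are equal because $H(0,p)\not\equiv0$, so $e^{\ell c\omega}=1$. Write $H(y,p)=\widetilde H(y^\ell,p)$ and replace $(c,H)$ by $(\ell c,\widetilde H)$. The polynomial is still irreducible, the branches and $\Omega$ are unchanged, and (b) now holds. In both cases $H$ has infinitely many real zeros, so it is proportional to its conjugate and may be taken real.

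Let
\[
X=\{x\in(\CC\setminus\Omega)^n:a\cdot x=0\}.
\]
We claim that, for every $x^*\in X$ and every choice of branches $\phi_i$ at $x_i^*$,
\begin{equation}\label{eq:all-branches}
G\bigl(\phi_1(x_1),\ldots,\phi_n(x_n)\bigr)=0
\qquad\text{for all }x\in X\text{ near }x^*.
\end{equation}
This holds when $x^*$ is real and every $\phi_i$ is $F$. By (a), the tuples of branches form a connected covering of $(\CC\setminus\Omega)^n$. If its restriction to $X$ is connected, then \eqref{eq:all-branches} follows by continuation. The set $X$ is connected, being the complement of a locally finite union of hyperplanes in a complex vector space. It therefore suffices to show that
\[
\pi_1(X)\longrightarrow\prod_{i=1}^n\pi_1(\CC\setminus\Omega)
\]
is onto.

The map to the $i$th factor is onto. Indeed, take a complex line through the base point, inside $\{a\cdot x=0\}$, that is parametrized by $x_i$. It leaves $X$ only at a discrete set of points, and any loop in $\CC\setminus\Omega$ can be perturbed to avoid them. Consequently the elements of the image that are trivial in all other factors form a normal subgroup of the $i$th factor.

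Since $n\ge3$ and all weights are nonzero, any two coordinates are linearly independent on $\{a\cdot x=0\}$. The removed hyperplanes $\{x_i=\xi\}$, $\xi\in\Omega$, are thus pairwise distinct. A small loop around a generic point of one of them projects to a small loop around $\xi$ in factor $i$, and to a trivial loop in every other factor. Small loops around the points of $\Omega$ generate $\pi_1(\CC\setminus\Omega)$ as a normal subgroup. Hence the image contains each factor, and \eqref{eq:all-branches} is proved.

\medskip
\noindent\text{Step 5: there is only one real root.}
Suppose that, for infinitely many $p^*\in(0,1)$, the polynomial $H(\cdot,p^*)$ has a real root
\begin{equation}\label{eq:second-root}
y^*\ne\chi(F^{-1}(p^*)).
\end{equation}
Discarding finitely many zeros of $H$, we can choose such a pair with $y^*\notin Y$ and $\partial_yH(y^*,p^*)\ne0$. Near this point, $H=0$ is the graph of a real-analytic function $p=\gamma(y)$ with $\gamma'\ne0$ and values in $(0,1)$.

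We choose $x^*\in X$ and branches $\phi_i$ that take values in $(0,1)$ when $x^*$ is moved slightly in real directions.
\begin{itemize}
\item If $y^*\in\chi(\R)$, take $x_1^*$ real with $\chi(x_1^*)=y^*$, and let $\phi_1=\gamma\circ\chi$. Take $x_2^*$ real and $\phi_2=F$.
\item Otherwise $\chi(x)=e^{cx}$ and $y^*<0$. By Step 2, there are coprime integers $k_1,k_2$ with $a_1k_1+a_2k_2=0$. After relabeling, $k_1$ is odd. For $i=1,2$, take $x_i^*\in\R+\pi\ii k_i/c$. If $k_i$ is odd, choose it with $\chi(x_i^*)=y^*$ and let $\phi_i=\gamma\circ\chi$. If $k_2$ is even, let $\phi_2=F(\cdot-\pi\ii k_2/c)$.
\end{itemize}
In both cases $a_1x_1^*+a_2x_2^*$ is real. For $i\ge3$, take $\phi_i=F$ and choose real $x_i^*$ with $a\cdot x^*=0$. A small real perturbation of $x_2^*,\ldots,x_n^*$ puts $x^*$ in $X$.

As $x$ ranges over $x^*+V$ near $x^*$, the point $(\phi_i(x_i))_i$ traces an analytic hypersurface in $(0,1)^n$, because every $\phi_i'$ is nonzero. By \eqref{eq:all-branches} and \eqref{eq:only-sheet}, this hypersurface lies in $\cS$. Hence
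\[
\sum_i a_i\bigl(x_i-F^{-1}(\phi_i(x_i))\bigr)=0.
\]
The third term is zero. Varying only $x_1$ and $x_3$ shows that $x_1-F^{-1}(\phi_1(x_1))$ is a constant $\omega$. So $\phi_1=F(\cdot-\omega)$, and (b) gives
\[
y^*=\chi(x_1^*)=\chi(x_1^*-\omega)=\chi(F^{-1}(p^*)).
\]
This contradicts \eqref{eq:second-root}. Therefore (i) or (ii) holds.

\medskip
\noindent\text{Step 6: the converse.}
In case (i), let $\chi(x)=x$ and $L(z)=\sum_ia_iz_i$. In case (ii), scale $a$ to an integer vector, and let $\chi(x)=e^{cx}$ and $L(z)=\prod_iz_i^{a_i}-1$. In both cases $L(\chi(d_1),\ldots,\chi(d_n))$ has the sign of $a\cdot d$.

Replace $H$ by an irreducible real factor that satisfies \eqref{eq:H}. Let $r$ be its degree in $y$ and $h(p)$ its leading coefficient. For all but finitely many $p\in(0,1)$, its roots $y_1(p),\ldots,y_r(p)$ are distinct and nonzero, $y_1(p)=\chi(F^{-1}(p))$, and the other roots are not real. Put
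\[
f_0(p)=\prod_{i=1}^nh(p_i)^{2J}
\prod_{k\in\{1,\ldots,r\}^n}L\bigl(y_{k_1}(p_1),\ldots,y_{k_n}(p_n)\bigr).
\]
The product is symmetric in each set of roots, so $f_0$ is a real polynomial when the integer $J$ is large. Apart from the factor with $k=(1,\ldots,1)$, the factors $L$ occur in conjugate pairs. Thus $(a\cdot d)f_0(F(d))\ge0$ for generic $d$, and by continuity for all $d$.

The polynomial $f_0$ is nonzero. For generic fixed $p_2,\ldots,p_n$, a factor $L$ vanishes only if a root of $H(\cdot,p_1)$ belongs to a certain finite set. Since $H$ is irreducible and involves $p$, this happens for only finitely many $p_1$.

Let $f(p)=f_0(p)-f_0(\one-p)$. At $p=F(d)$, both summands have the sign of $a\cdot d$ or are zero, so $f\ne0$. For large $N$, expand $f$ in the Bernstein basis:
\[
f(p)=\sum_{k\in\{0,\ldots,N\}^n}b_k\prod_i\binom N{k_i}p_i^{k_i}(1-p_i)^{N-k_i}.
\]
Multiply $f$ by a positive constant so that all $|b_k|\le1$. Play $N$ games in each format. If $A$ wins $k_i$ games in format $i$, award the match to $A$ with probability $(1+b_k)/2$, and otherwise to $B$. The advantage is $f$. The resulting $\Delta$ is odd, is nonzero on a dense set, and has the sign of $a\cdot d$ wherever it is nonzero. Assumptions~\ref{ass:fair}--\ref{ass:cycles} follow, and the weights are $a$.
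\end{proof}

\begin{corollary}[The logistic and normal curves]\label{cor:normal}
Let $n\ge3$. Under the Elo curve, the playable weights are exactly the positive multiples of positive integer vectors. Under a normal curve, every match satisfying Assumptions~\ref{ass:fair} and~\ref{ass:counts} has local cycles.
\end{corollary}

\begin{proof}
The Elo curve has exponential type, and it does not have algebraic type because the logarithm is not algebraic. Next, if a match does not have local cycles, then Lemma~\ref{lem:linear} supplies all that Steps 1 and 2 use. So $F$ is algebraic in $x$ or in $e^{cx}$ with $c>0$. Its Puiseux expansion gives $1-F(x)\ge e^{-\kappa x}$ for some $\kappa$ and all large $x$. A normal tail violates this bound.
\end{proof}

Among the curves in Theorem~\ref{thm:main}, the Elo curve is distinguished by how few games it needs.

\begin{proposition}[One game per format]\label{prop:one-game}
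Let $n\ge3$. A match with at most one game in each format can satisfy Assumptions~\ref{ass:fair}--\ref{ass:cycles} if and only if $F$ is the Elo curve up to the unit of rating. Its weights are then equal.
\end{proposition}

\begin{proof}
The advantage of such a match is affine in each $p_i$, so it is determined by its values on $\{0,1\}^n$. By Proposition~\ref{prop:arrow} and fairness, it is a nonzero multiple of $\prod_ip_i-\prod_i(1-p_i)$. Hence the odd increasing function $\lambda=\log(F/(1-F))$ satisfies $\sum_i\lambda(d_i)=0$ on $V$. In particular,
\[
\lambda(u/a_1)+\lambda(v/a_2)=\lambda((u+v)/a_3).
\]
Setting $v=0$ gives $a_1=a_3$, and by relabeling all weights are equal. Then $\lambda$ is additive and continuous, hence linear. Conversely, under the Elo curve, play one game in each format, award the match to a player who wins them all, and otherwise declare a draw. The advantage has the sign of $\sum_id_i$.
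\end{proof}

\section{Optimal matches under the Elo curve}\label{sec:optimal}

In this section $F$ is the Elo curve, and $n=1$ is allowed. Write
\[
\theta_i=\frac{p_i}{1-p_i}=10^{d_i/400},
\qquad
\theta^k=\prod_i\theta_i^{k_i}.
\]
We now ask a combined rating $C:\R^n\to\R$ to give the odds as well as the favorite:
\begin{equation}\label{eq:elo-odds}
\Pr(A\text{ wins})=10^{(C(R)-C(S))/400}\,\Pr(B\text{ wins})
\qquad\text{for all }R,S.
\end{equation}

\begin{lemma}[Integer weights]\label{lem:integer}
If a match that is not always drawn satisfies \eqref{eq:elo-odds}, then $C(R)=m\cdot R+C(0)$ for some $m\in\Z^n$.
\end{lemma}

\begin{proof}
A result that is possible at one profile pair is possible at all of them, so both winning probabilities are positive. Hence $C(R)-C(S)$ is a continuous function of $R-S$. This function is additive, so it equals $m\cdot(R-S)$ for some $m\in\R^n$. Then $\theta^m$ is a rational function of $\theta$, which forces $m\in\Z^n$.
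\end{proof}

Fix a positive integer vector $m$ and put $M=\sum_im_i$. An \emph{$m$-match} is a match that satisfies \eqref{eq:elo-odds} with $C(R)=m\cdot R$. Its odds are the Elo odds for $M$ times the difference in weighted mean ratings. Two players are \emph{level} if $m\cdot d=0$.

A \emph{schedule} is a sequence of formats fixed in advance. Let $N_i(T)$ be the number of its first $T$ games that are in format $i$. The \emph{score} $K_T\in\Z^n$ lists the number of games $A$ would win in each format if all $T$ were played. The number of histories with score $k$ is
\[
w_T(k)=\prod_i\binom{N_i(T)}{k_i},
\]
and each has probability $\theta^k/\prod_i(1+\theta_i)^{N_i(T)}$. A \emph{line} is a set of scores $k+\Z m$.

A history with score $k+m$ is $\theta^m$ times as likely as one with score $k$. This suggests the \emph{cancellation rule}. After each game, consider all histories of that length on which the match is still running. Form as many disjoint pairs as possible whose scores differ by $m$, choosing among histories with the same score in lexicographic order. In each pair, stop with a win for $A$ on the higher history and a win for $B$ on the lower one. With \emph{deadline} $T$, a match that has not stopped after game $T$ is drawn.

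It is not evident that this rule is unambiguous, since a history might have partners both above and below it. Nor is it evident that early pairings do not spoil later ones. The next theorem settles both points.

\begin{theorem}[Optimality of cancellation]\label{thm:optimal}
For every positive integer vector $m$ and every schedule, the cancellation rule is well defined and has the following properties.
\begin{enumerate}[label=(\roman*)]
\item With any deadline $T$, it is a fair deterministic $m$-match. It satisfies Assumptions~\ref{ass:fair}--\ref{ass:cycles} once $N_i(T)\ge m_i$ for all $i$.
\item For every deadline $T$ and every level pair, its probability of a draw is
\begin{equation}\label{eq:draw}
D_T(d)=\sum_{k\in\Z^n/\Z m}\,\Bigl|\sum_{j\in\Z}(-1)^j\Pr(K_T=k+jm)\Bigr|.
\end{equation}
Every $m$-match that follows the schedule for at most $T$ games, with or without lotteries, has draw probability at least $D_T(d)$ for that pair.
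\item For every $d\in\R^n$, its probability of a draw is at most $\kappa^{-1}\exp(-\kappa\min_iN_i(T))$, where $\kappa>0$ depends only on $m$ and $d$.
\end{enumerate}
\end{theorem}

If every format recurs infinitely often, (iii) shows that the rule without a deadline ends almost surely. Player $A$ then wins with probability exactly $F(m\cdot d)$.

The proof uses the Laurent polynomials
\[
P_{T,k}(z)=\sum_{j\in\Z}w_T(k+jm)z^j.
\]
Call a Laurent polynomial \emph{admissible} if it is zero, or if its coefficients are nonnegative and all its zeros in $\CC\setminus\{0\}$ are negative real numbers.

\begin{lemma}[Real zeros]\label{lem:real}
For all $T,k,i$ and all $s,t\ge0$, the Laurent polynomial $sP_{T,k}+tP_{T,k-\ee_i}$ is admissible.
\end{lemma}

\begin{proof}
Call a finitely supported nonnegative sequence $(b_j)$ admissible if $\sum_jb_jz^j$ is. We use two classical facts. The sequence is admissible if and only if all minors of the matrix $(b_{j-l})_{j,l}$ are nonnegative \citep{ASW1952}. And the termwise product of two admissible sequences is admissible \citep{Malo1895}. By passing to a submatrix, the first fact shows that the terms of an admissible sequence along an arithmetic progression form an admissible sequence.

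The coefficient of $z^j$ in $sP_{T,k}+tP_{T,k-\ee_i}$ is a product of $n$ factors. One is the coefficient of $x^{k_i+jm_i}$ in $(s+tx)(1+x)^{N_i(T)}$. The others are the coefficients of $x^{k_l+jm_l}$ in $(1+x)^{N_l(T)}$ for $l\ne i$. Each factor is an admissible sequence in $j$, and so is their product.
\end{proof}

An admissible $P$ with $P(-1)\ne0$ factors as
\begin{equation}\label{eq:factor}
P(z)=\mu z^{\iota}\prod_r(1+\alpha_rz)\prod_r(1+\beta_r/z),
\qquad \mu>0,\quad 0<\alpha_r,\beta_r<1.
\end{equation}
The integer $\iota=\iota(P)$ is the winding number of $P$ along the unit circle, and $P(-1)$ has sign $(-1)^\iota$. Define
\[
\rho(P)=|P(-1)|\,z^{\iota(P)},
\]
and put $\rho(P)=0$ if $P(-1)=0$. This monomial will record how many histories on a line are still running, and at which score. The next lemma is a form of the known interlacing property of polynomials whose nonnegative combinations have real zeros \citep[see][]{ChudnovskySeymour2007}.

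\begin{lemma}[Adjacent remainders]\label{lem:adjacent}
Suppose all nonnegative combinations of $P$ and $Q$ are admissible. If $P(-1)Q(-1)\ge0$, then $\rho(P)+\rho(Q)=\rho(P+Q)$. Otherwise $\{\iota(P),\iota(Q)\}=\{j,j+1\}$ for some $j$, and
\[
\rho(P)+\rho(Q)=\rho(P+Q)+\min\{|P(-1)|,|Q(-1)|\}\,(z^j+z^{j+1}).
\]
\end{lemma}

\begin{proof}
Let $P_s=(1-s)P+sQ$ for $0\le s\le1$. A nonzero admissible polynomial can vanish on the unit circle only at $-1$. So $\iota(P_s)$ is constant on any interval where the affine function $s\mapsto P_s(-1)$ has no zero. This proves the first claim.

In the second case, $P_s(-1)$ vanishes at exactly one $s_0\in(0,1)$. The polynomial $P_{s_0}$ is nonzero; let $\nu$ be the multiplicity of its zero at $-1$. Near $-1$, the equation $P_s(z)=0$ reads
\[
\frac{P_{s_0}(z)}{P(z)-Q(z)}=s-s_0.
\]
The left side is holomorphic, is real on the real axis, and has a zero of order $\nu$ at $-1$. For small $s-s_0\ne0$ there are $\nu$ distinct solutions near $-1$. For at least one sign of $s-s_0$, at most one of them is real. Admissibility therefore forces $\nu=1$.

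Choose a thin closed annulus around the unit circle in which $-1$ is the only zero of $P_{s_0}$. For $s$ near $s_0$, the winding numbers of $P_s$ along the inner and outer circles are constants $j$ and $j+1$. For $s\ne s_0$, the number $\iota(P_s)$ lies between them. Hence $\iota(P),\iota(Q)\in\{j,j+1\}$, and they differ because their parities differ.

Finally, $|(P+Q)(-1)|$ is the absolute difference of $|P(-1)|$ and $|Q(-1)|$. If it is nonzero, $P+Q$ has the winding number of whichever of $P,Q$ is larger in modulus at $-1$. The identity follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Let $g_T(k)$ be the number of histories with score $k$ that are still running after the pairings at time $T$.

\medskip
\noindent\text{Step 1: the running histories.}
We show by induction that the rule is well defined and that
\begin{equation}\label{eq:survivors}
\sum_jg_T(k+jm)z^j=\rho(P_{T,k})
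\qquad\text{for every }k.
\end{equation}
At $T=0$ there is one history, and the identity is immediate. Suppose it holds at $T$, and let game $T+1$ be in format $i$. Before the new pairings, there are $g_T(k)+g_T(k-\ee_i)$ running histories with score $k$. Their generating function on the line through $k$ is $\rho(P_{T,k})+\rho(P_{T,k-\ee_i})$.

By Lemmas~\ref{lem:real} and~\ref{lem:adjacent}, these histories occupy at most one score, or else two adjacent scores, on the line. So there is no ambiguity about which scores to pair. By the identities in Lemma~\ref{lem:adjacent}, maximal pairing leaves $\rho(P_{T,k}+P_{T,k-\ee_i})$. This equals $\rho(P_{T+1,k})$ by Pascal's rule.

\medskip
\noindent\text{Step 2: the draw probability and the lower bound.}
For a level pair, $\theta^m=1$, so all histories on a line are equally likely. By \eqref{eq:survivors}, exactly $|P_{T,k}(-1)|$ of them are drawn. This gives \eqref{eq:draw}.

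Now take any $m$-match that follows the schedule for at most $T$ games. Let all $T$ games be played, ignoring those after the decision. Define $w_A(k)$ as the sum, over histories with score $k$, of the conditional probability that $A$ wins. Define $w_B(k)$ and $w_D(k)$ in the same way for a win by $B$ and a draw. These numbers do not depend on $d$, and $w_A+w_B+w_D=w_T$. Condition \eqref{eq:elo-odds} says that
\[
\sum_kw_A(k)\theta^k=\theta^m\sum_kw_B(k)\theta^k
\qquad\text{for all }\theta\in(0,\infty)^n.
\]
Hence $w_A(k+m)=w_B(k)$, and the alternating sum of $w_A+w_B$ along each line is zero. Therefore
\[
\sum_jw_D(k+jm)\ge\Bigl|\sum_j(-1)^jw_D(k+jm)\Bigr|=|P_{T,k}(-1)|.
\]
Multiplying by the probability of one history and summing over lines proves (ii).

\medskip
\noindent\text{Step 3: the axioms.}
Each pair of stopped histories contributes to the two winning probabilities in the ratio $\theta^m$. So the rule is an $m$-match, and
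\[
\Delta(d)=\bigl(1-\Pr(\text{draw})\bigr)\frac{\theta^m-1}{\theta^m+1}.
\]
With $N=(N_i(T))_i$, we have $P_{T,N-k}(z)=P_{T,k}(1/z)$. Thus $g_T(N-k)=g_T(k)$ by \eqref{eq:survivors}. The draw probability is therefore even in $d$, and the match is fair. If $N_i\ge m_i$ for all $i$, then $w_T(0)$ and $w_T(m)$ are positive, so $D_T(0)<1$. Some history is then decisive, and $\Delta(d)$ has the sign of $m\cdot d$ for every $d$. This proves (i).

\medskip
\noindent\text{Step 4: draws become exponentially rare.}
Suppose $g_T(k)>0$. Then $P_{T,k}$ has the form \eqref{eq:factor} with $\iota=0$. Let $\sigma_l$ denote the $l$th elementary symmetric function, and put $\bar\alpha=\sum_r\alpha_r$. For $j\ge0$,
\[
w_T(k+jm)=\mu\sum_l\sigma_{l+j}(\alpha)\sigma_l(\beta)\le\frac{\bar\alpha^j}{j!}\,w_T(k),
\]
because $\sigma_{l+j}(\alpha)\le\sigma_l(\alpha)\sigma_j(\alpha)$ and $\sigma_j(\alpha)\le\bar\alpha^j/j!$. Also $\mu\le w_T(k)$, so
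\[
g_T(k)=\mu\prod_r(1-\alpha_r)\prod_r(1-\beta_r)\le e^{-\bar\alpha}w_T(k).
\]

Choose $\eta>0$ with $p_i\le1-3\eta$ for all $i$. Let $N_*=\min_iN_i$ and $j=\lfloor\eta N_*/M\rfloor$. Suppose $k_i\le(1-2\eta)N_i$ for all $i$. Each of the $jM$ unit steps from $k$ to $k+jm$ multiplies $w_T$ by at least $\eta$. Hence $\bar\alpha^j\ge j!\,\eta^{jM}$, which gives $\bar\alpha\ge j\eta^M/e$. The remaining scores are controlled by Hoeffding's inequality, and
\[
\Pr(\text{draw})\le\exp(-j\eta^M/e)+n\exp(-2\eta^2N_*).
\]
This proves (iii).
\end{proof}

\section{Comparisons}\label{sec:comparisons}

\subsection{Averaging strengths}

The rule characterized by \citet{Seven2026} is
\[
C_\lambda(R)=400\log_{10}\sum_i\lambda_i10^{R_i/400},
\qquad \lambda_i>0,\quad\sum_i\lambda_i=1.
\]
No match always favors the player whom it ranks higher. To see this, let $R=S+100(\ee_1-\ee_2)$. Then $C_\lambda(R)>C_\lambda(S)$ when $S_1-S_2$ is large, and $C_\lambda(R)<C_\lambda(S)$ when $S_2-S_1$ is large. Every game has the same win probability in the two situations. Thus $C_\lambda$ can serve as an index of strength, while an index that must describe a match has to rank by a weighted mean of ratings. The weighted mean satisfies Seven's normalization and recursion axioms, so the conflict lies with his marginal axiom.

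\subsection{Adaptive schedules}

Theorem~\ref{thm:optimal} fixes the order of formats. For identical players, it also yields the optimum when formats may depend on results. Assign formats to the residues modulo $M$, giving $m_i$ residues to format $i$. In the \emph{ladder match}, the next format is the one assigned to $A$'s current lead in games, and the first player to lead by $M$ wins. That its odds are exact at every deadline is an instance of the generalized Haldane equality for Markov chains \citep{JiaJiangQian2016}; we include the short argument.

\begin{proposition}[Identical players]\label{prop:ladder}
Under the Elo curve, the ladder match with deadline $T$ is an $m$-match. At $d=0$, it has the least draw probability among all $m$-matches of at most $T$ games.
\end{proposition}

\begin{proof}
Consider a path of the lead that ends the match at $+M$. Reverse in time its segment after the last visit to $0$, and shift that segment down by $M$. This is a length-preserving bijection onto the paths that end the match at $-M$. The original segment crosses each edge between $0$ and $M$ once more upward than downward, and the formats have period $M$. The ratio of the two path probabilities is therefore $\theta^m$.

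On differences $d=(\delta,\ldots,\delta)$, all games have the same win probability, so any $m$-match acts as a one-format match with weight $M$. Apply Theorem~\ref{thm:optimal}(ii) with $n=1$. By the reflection principle, \eqref{eq:draw} is then the probability that a simple random walk avoids $\pm M$ for $T$ steps. The ladder match attains this value.
\end{proof}

\subsection{Scope}

The model has one rating curve for all formats, no color advantage, and no drawn games. It applies when drawn games are replayed or settled separately and $F$ describes the decisive result. Matches that use drawn games as a third kind of observation are not covered.

The impossibility results concern the existence of cycles, and the advantages along a cycle may be small. The optimality in Theorem~\ref{thm:optimal} is for level pairs. For other pairs, the theorem gives exact odds and exponentially rare draws, but makes no claim of optimality.

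\section{Application: classical, rapid, and blitz}\label{sec:application}

Take the Elo curve and three formats. A natural match has one game in each format and is won by the majority. With $u_i=2p_i-1$, its advantage is $(u_1+u_2+u_3-u_1u_2u_3)/2$. When $d_1+d_2+d_3=0$, the identity $\prod_i(1+u_i)=\prod_i(1-u_i)$ reduces this to $-u_1u_2u_3$. Hence, for every rating $r$ and every $\varepsilon>0$, the profiles
\[
(r+\varepsilon,\ r,\ r-\varepsilon),\qquad
(r,\ r-\varepsilon,\ r+\varepsilon),\qquad
(r-\varepsilon,\ r+\varepsilon,\ r)
\]
form a cycle. By Proposition~\ref{prop:arrow}, no change in the number of games, the point values, or the tiebreak removes all cycles, as long as the match is fair and all three formats count.

Now take $m=(1,1,1)$ and repeat the order classical, rapid, blitz. The cancellation rule stops after game 3 if one player has won all three games. It never stops after game 4. After game 5, it awards the match to $A$ at the scores $(2,1,1)$ and $(1,2,1)$, and to $B$ at $(1,0,0)$ and $(0,1,0)$.

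Table~\ref{tab:draws} compares three matches that have the same exact odds. The first plays rounds of three games until one player wins a whole round. The second row evaluates \eqref{eq:draw}, and the third is the adaptive optimum of Proposition~\ref{prop:ladder}. At these deadlines, cancellation loses little by having its order of play fixed in advance.

\begin{table}[H]
\centering
\small
\begin{tabular}{lcccc}
\toprule
Match & $T=3$ & $T=6$ & $T=9$ & $T=12$\\
\midrule
First to win a whole round & 0.7500 & 0.5625 & 0.4219 & 0.3164\\
Cancellation rule & 0.7500 & 0.5625 & 0.3281 & 0.2402\\
Ladder match & 0.7500 & 0.5625 & 0.3164 & 0.2373\\
\bottomrule
\end{tabular}
\caption{Probability that identical players have not finished after $T$ games, for $m=(1,1,1)$. The exact values in the second row are $6/8$, $36/64$, $168/512$, and $984/4096$.}
\label{tab:draws}
\end{table}

The choice of combined rating matters for actual players. In the list reported by \citet{Seven2026}, Dubov has ratings $(2654,2687,2792)$ and Fedoseev has $(2703,2690,2756)$. Strength averaging puts Dubov ahead, 2721 to 2719. Their rating sums are 8133 and 8149, so no match that satisfies the axioms with equal weights favors Dubov. In the same list, Abdusattorov and Erigaisi have different profiles with the same sum, 8268. They form a level pair, to which Theorem~\ref{thm:optimal}(ii) applies.

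\appendix

\section{Role of the hypotheses}\label{app:role}

This appendix shows that the restriction on the rating curve disappears when any one of four hypotheses is removed. Fairness is kept throughout.

\begin{proposition}[Each restriction is needed]\label{prop:role}
Under every rating curve, the remaining requirements can be met if one drops Assumption~\ref{ass:counts}, or Assumption~\ref{ass:cycles}, or the condition $n\ge3$, or the bound on the number of games.
\end{proposition}

\begin{proof}
We treat the four cases in order.

\medskip
\noindent\text{1. Not every format counts.}
A single game in the first format is fair and has no cycles.

\medskip
\noindent\text{2. Cycles are allowed.}
A single game in a uniformly drawn format is fair, and its advantage is strictly increasing in each $d_i$.

\medskip
\noindent\text{3. There are two formats.}
Play one game in each format, and declare a draw if the players win one each. The advantage is $F(d_1)-F(-d_2)$, which has the sign of $d_1+d_2$.

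\medskip
\noindent\text{4. The length is unbounded.}
For any positive weights $a$, define
\[
W(p)=\frac12+\frac14\tanh\bigl(a\cdot F^{-1}(p)\bigr)\prod_ip_i(1-p_i),
\]
with $W=1/2$ on the boundary of the cube. Every continuous function from $[0,1]^n$ to $(0,1)$ is the success probability of a procedure that tosses coins with biases $p_1,\ldots,p_n$ and stops almost surely \citep[Theorem~3.2]{PaesLemeSchneider2022}. Using games as the coins gives a rule with advantage $2W(F(d))-1$. This is odd in $d$ and has the sign of $a\cdot d$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aissen et~al.(1952)]{ASW1952}
Aissen, Michael, I.~J. Schoenberg, and A.~M. Whitney. 1952.
``On the Generating Functions of Totally Positive Sequences I.''
\emph{Journal d'Analyse Math\'ematique} 2: 93--103.

\bibitem[Arrow(1951)]{Arrow1951}
Arrow, Kenneth J. 1951.
\emph{Social Choice and Individual Values}.
New York: Wiley.

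\bibitem[Balduzzi et~al.(2018)]{Balduzzi2018}
Balduzzi, David, Karl Tuyls, Julien Perolat, and Thore Graepel. 2018.
``Re-evaluating Evaluation.''
arXiv:1806.02643.

\bibitem[Baro et~al.(2019)]{Baro2019}
Baro, El\'ias, Juan de Vicente, and Margarita Otero. 2019.
``An Extension Result for Maps Admitting an Algebraic Addition Theorem.''
\emph{Journal of Geometric Analysis} 29: 316--327.

\bibitem[Blackwell and Girshick(1954)]{BlackwellGirshick1954}
Blackwell, David, and M.~A. Girshick. 1954.
\emph{Theory of Games and Statistical Decisions}.
New York: Wiley.

\bibitem[Chudnovsky and Seymour(2007)]{ChudnovskySeymour2007}
Chudnovsky, Maria, and Paul Seymour. 2007.
``The Roots of the Independence Polynomial of a Clawfree Graph.''
\emph{Journal of Combinatorial Theory, Series B} 97(3): 350--357.

\bibitem[Elo(1978)]{Elo1978}
Elo, Arpad E. 1978.
\emph{The Rating of Chessplayers, Past and Present}.
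New York: Arco.

\bibitem[Girshick(1946)]{Girshick1946}
Girshick, M.~A. 1946.
``Contributions to the Theory of Sequential Analysis. I.''
\emph{Annals of Mathematical Statistics} 17(2): 123--143.

\bibitem[Hamilton et~al.(2024)]{Hamilton2024}
Hamilton, Adam H., Matthew Roughan, and Anna Kalenkova. 2024.
``Elo Ratings in the Presence of Intransitivity.''
arXiv:2412.14427.

\bibitem[Hoeffding and Simons(1970)]{HoeffdingSimons1970}
Hoeffding, Wassily, and Gordon Simons. 1970.
``Unbiased Coin Tossing with a Biased Coin.''
\emph{Annals of Mathematical Statistics} 41(2): 341--352.

\bibitem[Jia et~al.(2016)]{JiaJiangQian2016}
Jia, Chen, Daquan Jiang, and Minping Qian. 2016.
``Cycle Symmetries and Circulation Fluctuations for Discrete-Time and Continuous-Time Markov Chains.''
\emph{Annals of Applied Probability} 26(4): 2454--2493.

\bibitem[Keane and O'Brien(1994)]{KeaneOBrien1994}
Keane, M.~S., and George L. O'Brien. 1994.
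``A Bernoulli Factory.''
\emph{ACM Transactions on Modeling and Computer Simulation} 4(2): 213--219.

\bibitem[Linnik(1968)]{Linnik1968}
Linnik, Yu.~V. 1968.
\emph{Statistical Problems with Nuisance Parameters}.
Providence: American Mathematical Society.

\bibitem[Malo(1895)]{Malo1895}
Malo, E. 1895.
``Note sur les \'equations alg\'ebriques dont toutes les racines sont r\'eelles.''
\emph{Journal de Math\'ematiques Sp\'eciales}, 4th series, 4: 7--10.

\bibitem[Miles(1984)]{Miles1984}
Miles, R.~E. 1984.
``Symmetric Sequential Analysis: The Efficiencies of Sports Scoring Systems (with Particular Reference to Those of Tennis).''
\emph{Journal of the Royal Statistical Society, Series B} 46(1): 93--108.

\bibitem[Paes Leme and Schneider(2022)]{PaesLemeSchneider2022}
Paes Leme, Renato, and Jon Schneider. 2022.
``Multiparameter Bernoulli Factories.''
arXiv:2202.07216.

\bibitem[Phragm\'en(1885)]{Phragmen1885}
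Phragm\'en, Edvard. 1885.
``Sur un th\'eor\`eme concernant les fonctions elliptiques.''
\emph{Acta Mathematica} 7: 33--42.

\bibitem[Pollard and Pollard(2010)]{Pollard2010}
Pollard, Geoff, and Graham Pollard. 2010.
``The Efficiency of Tennis Doubles Scoring Systems.''
\emph{Journal of Sports Science and Medicine} 9: 393--397.

\bibitem[Roberts(1980)]{Roberts1980}
Roberts, Kevin W.~S. 1980.
``Interpersonal Comparability and Social Choice Theory.''
\emph{Review of Economic Studies} 47(2): 421--439.

\bibitem[Seven(2026)]{Seven2026}
Seven, Mehmet Mars. 2026.
``Aggregating Elo Ratings: An Axiomatization.''
arXiv:2605.08989.

\bibitem[Thurstone(1927)]{Thurstone1927}
Thurstone, L.~L. 1927.
``A Law of Comparative Judgment.''
\emph{Psychological Review} 34(4): 273--286.

\bibitem[von Neumann(1951)]{vonNeumann1951}
von Neumann, John. 1951.
``Various Techniques Used in Connection with Random Digits.''
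\emph{National Bureau of Standards Applied Mathematics Series} 12: 36--38.

\bibitem[Wald(1947)]{Wald1947}
Wald, Abraham. 1947.
\emph{Sequential Analysis}.
New York: Wiley.

\end{thebibliography}
\end{document}
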